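\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\Large\bf A Short Proof of the Law of the Iterated Logarithm for GLMs with Independent and Dependent Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the law of the iterated logarithm (LIL) of Yang, Song and Zhang for the weighted maximum likelihood estimator in generalized linear models. The proof rests on one estimate for the moment generating function of the score. It uses no classical LIL, no Hessian matrix and no concavity of the log-likelihood, and it also gives a Bahadur representation with remainder $O(n^{-1}\log n)$. The argument extends to $\rho$-mixing and $m$-dependent responses without stationarity. For those responses the LIL constant is positive under a variance condition, and an example shows that the condition cannot be dropped. Model selection consistency is obtained as an application.
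\end{abstract}

\section{INTRODUCTION}

Generalized linear models (GLMs), introduced by \cite{Nelder1972}, connect an exponential family response to a linear predictor through a link function. \cite{Fahrmeir85} proved consistency and asymptotic normality of the maximum likelihood estimator (MLE). Its exact almost sure rate is described by a law of the iterated logarithm (LIL). This rate determines which penalties make a model selection criterion strongly consistent, see \cite{Hannan1979} and \cite{Nishii1988}.

Many LILs for estimators are known. \cite{He1995} treated M-estimators, \cite{Qian2006} binomial regression, and \cite{Xiao2008} quasi-likelihood estimators in GLMs. Upper bounds of the same order were given by \cite{Brunel2019} for convex losses and i.i.d.\ data, and by \cite{Kengne2020} for stationary time series. The work closest to ours is \cite{Yang2019}, hereafter YSZ. For weighted GLMs with a fixed design and a general link, their main result (Theorem 3.1) states that
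\[
\limsup_{n\to\infty}\frac{\|\hat\beta-\beta_0\|}{\sqrt{n^{-1}\log\log n}}=d\qquad a.s.
\]
for a constant $0<d<\infty$. They quote Petrov's LIL for the score, split the log-likelihood ratio into three terms, and bound each term on shrinking spheres. Convexity then gives the upper bound. The lower bound needs a second analysis of the three terms, by contradiction along subsequences.

Our starting point is that the theorem does not name $d$. The zero--one law makes the upper limit constant, so it suffices to have tail bounds with crude constants. For an exponential family these take a few lines. The upper tail bound also linearizes the score on one fixed ball, and both halves of the LIL follow from that linearization.

The individual devices are classical. Exponential bounds along geometric blocks go back to \cite{Kolmogorov1929}. Our lower tail bound is the second moment argument of \cite{Paley1932}. Controlling a remainder on a grid is the method of \cite{Bahadur1966}, and trapping a local maximum in a ball is used by \cite{Fahrmeir85}. For dependent responses we use the blocks of \cite{Bernstein1927} and a discretization in the spirit of \cite{Berkes1979} and \cite{Bradley1983}. Our contribution is the short route through them. The only probabilistic results we quote are standard moment inequalities, Doob's maximal inequality, the Borel--Cantelli lemmas and the zero--one law.

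Section 2 describes the model, Section 3 states the conditions and results, Section 4 gives two examples, and Section 5 compares the proofs. All proofs are in the APPENDIX. Parts A and B contain the whole proof of the main theorem.

\section{GENERALIZED LINEAR MODELS}

Let $x_1,x_2,\ldots\in\mathbb R^p$ be non-random, and let the response $y_k$ have distribution
\begin{equation}\label{glm}
c(y)\exp\{y\theta_k-b(\theta_k)\}\,d\nu(y),\qquad \theta_k=u(x_k^t\beta_0).
\end{equation}
Here $\beta_0$ is the true coefficient and $u$ is determined by the link. The function $b$ is infinitely differentiable in the interior of the natural parameter space $\Theta$. With dots for derivatives, the errors $e_k=y_k-\dot b(\theta_k)$ have mean $0$ and variance $\ddot b(\theta_k)$.

\subsection{Examples of Non-natural Link}

The natural link has $u(t)=t$. In the probit model, $b(\theta)=\log(1+e^\theta)$ and $u=\log\{\Phi/(1-\Phi)\}$. In negative binomial regression with known size $s$, $b(\theta)=-s\log(1-e^\theta)$ and $u(t)=t-\log(s+e^t)$. Both models have concave log-likelihoods. Concavity can fail for other links, for instance when $\Phi$ is replaced by the Cauchy distribution function.

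\subsection{Weighted Scores Equations}

For a fixed sequence of positive weights $w_k$, the weighted log-likelihood and its gradient are
\[
l_n(\beta)=\sum_{k=1}^n w_k\{y_ku(x_k^t\beta)-b(u(x_k^t\beta))\},\qquad
S_n(\beta)=\sum_{k=1}^n w_kx_k\dot u(x_k^t\beta)\{y_k-\dot b(u(x_k^t\beta))\}.
\]
The MLE $\hat\beta$ maximizes $l_n$. As in Section 2.2 of YSZ, it is assumed to be the only solution of $S_n(\beta)=0$. We need this only for large $n$. The score and the Fisher information at $\beta_0$ are
\[
Z_n=\sum_{k=1}^n w_k\dot u(x_k^t\beta_0)x_ke_k,\qquad
I_n=\sum_{k=1}^n w_k\dot u^2(x_k^t\beta_0)\ddot b(\theta_k)x_kx_k^t .
\]

\section{MODEL SELECTION CONSISTENCY}

\subsection{Preliminaries and Notations}

Put $r_n=\sqrt{n^{-1}\log\log n}$. A sub-model is a set $\alpha\subset\{1,\ldots,p\}$ of $p_\alpha$ covariates. It is \emph{correct} if it contains $\alpha_0=\{j:\beta_{0j}\ne0\}$, and \emph{wrong} otherwise. We write $\beta_0(\alpha)$, $Z_n(\alpha)$, $I_n(\alpha)$ for the restrictions to $\alpha$, and $\hat\beta(\alpha)$ for the MLE in the sub-model, with the convention of Section 2.2. Let
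\[
L_n(\alpha)=\sup\{l_n(\beta):\beta_j=0\text{ for }j\notin\alpha\}.
\]
A criterion with penalty $C_n(\alpha)$ selects a minimizer $\hat\alpha$ of $-L_n(\alpha)+C_n(\alpha)$. It is \emph{strongly consistent} if almost surely $\hat\alpha=\alpha_0$ for all large $n$. The AIC penalty is $p_\alpha$ and the BIC penalty is $\frac12p_\alpha\log n$.

\subsection{Regularity Conditions}

We keep the numbering of YSZ.
\begin{itemize}
\item (H.1): All eigenvalues of $I_n$ tend to infinity, and the largest has exact order $n$.
\item (H.2): $\sup_k\|x_k\|<\infty$.
\item (H.3): $\dot u(x_k^t\beta)$ and $\ddot u(x_k^t\beta)$ are bounded, uniformly in $k$ and in $\beta$ near $\beta_0$. The $\theta_k$ lie in a compact subset of the interior of $\Theta$.
\item (H.4): $\sup_kw_k<\infty$, and for large $n$ the eigenvalues of $I_n$ lie in $[c_ln,c_un]$, where $0<c_l\le c_u$.
\end{itemize}

\begin{remark}
Our (H.3) is the local part of (H.3) and Remark 1 of YSZ, with the bounds read uniformly in $\beta$, as in their proof. It follows from (H.2) whenever $u$ is a $C^2$ map from $\mathbb R$ into the interior of $\Theta$. Our (H.4) is theirs for the given weights only, and it implies (H.1). We do not assume that $I_n/n$ converges or that the weights stay away from zero.
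\end{remark}

\subsection{Independent Observations}

\begin{theorem}[Law of the Iterated Logarithm]\label{main}
Let the responses be independent and let (H.1)--(H.4) hold. For each non-empty correct model $\alpha$ there is a non-random $d_\alpha\in(0,\infty)$ such that
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{\|\hat\beta(\alpha)-\beta_0(\alpha)\|}{\sqrt{n^{-1}\log\log n}}=d_\alpha\qquad a.s.
\end{equation}
In particular $\|\hat\beta(\alpha)-\beta_0(\alpha)\|=O(r_n)$ a.s. Moreover,
\begin{equation}\label{bahadur}
\hat\beta(\alpha)-\beta_0(\alpha)=I_n(\alpha)^{-1}Z_n(\alpha)+O(n^{-1}\log n)\qquad a.s.
\end{equation}
\end{theorem}

This is Theorem 3.1 of YSZ, with \eqref{bahadur} added. Their notation does not show the dependence of the constant on $\alpha$, but Example 1 below shows that it must be allowed. Without uniqueness of the root, our proof still produces a local maximizer satisfying \eqref{lil} and \eqref{bahadur}.

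The same estimates apply to model selection. Excluding wrong models requires information far from $\beta_0$. For that step we assume concavity, on which YSZ also rely.

\begin{theorem}\label{selection}
Under the conditions of Theorem \ref{main}:
\begin{enumerate}
\item[(i)] If $\alpha$ is correct, then $0\le L_n(\alpha)-l_n(\beta_0)=O(\log\log n)$ a.s.
\item[(ii)] If the $l_n$ are concave and $\alpha$ is wrong, then $\limsup_n n^{-1}\{L_n(\alpha)-l_n(\beta_0)\}<0$ a.s.
\item[(iii)] Suppose the $l_n$ are concave, $C_n(\alpha)=o(n)$ for all $\alpha$, and $\{C_n(\alpha)-C_n(\alpha_0)\}/\log\log n\to\infty$ for all correct $\alpha\ne\alpha_0$. Then the criterion is strongly consistent. This includes BIC.
\item[(iv)] If $p_{\alpha_0}<p$, then AIC is not strongly consistent.
\end{enumerate}
\end{theorem}

\subsection{Weakly Dependent Observations}

Now regard $l_n$ as a quasi-likelihood. In place of \eqref{glm} we assume only that
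\begin{equation}\label{moments}
Ee_k=0,\qquad \sup_kE|e_k|^3<\infty .
\end{equation}
Let $\rho(n)$ be the supremum, over all $k$, of the absolute correlation between a square integrable function of $(y_i)_{i\le k}$ and one of $(y_i)_{i\ge k+n}$. YSZ consider two conditions.
\begin{itemize}
\item (H.5): $\rho(n)=O(r^{-n})$ for some $r>1$.
\item (H.6): The responses are $m$-dependent.
\end{itemize}
Under (H.6) we have $\rho(n)=0$ for $n>m$, so (H.6) implies (H.5).

\begin{theorem}[Law of the Iterated Logarithm]\label{dependent}
Assume \eqref{moments}, (H.1)--(H.4), and (H.5) or (H.6). For each non-empty correct $\alpha$, \eqref{lil} and \eqref{bahadur} hold with a non-random $d_\alpha\in[0,\infty)$. We have $d_\alpha>0$ if
\begin{equation}\label{nondeg}
\liminf_{n\to\infty}n^{-1}E\|Z_n(\alpha)\|^2>0 .
\end{equation}
Parts (i)--(iii) of Theorem \ref{selection} also remain true.
\end{theorem}

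Theorem 3.5 of YSZ asserts positivity without \eqref{nondeg}. Example 2 shows that this assertion is false.

\section{EXAMPLES}

In both examples $b(\theta)=\theta^2/2$, $u(t)=t$, $w_k=1$ and $e_k\sim N(0,1)$. Conditions (H.1)--(H.4) hold, and $\hat\beta-\beta_0=I_n^{-1}Z_n$ exactly.

\medskip
\noindent\textbf{1. The constant depends on the model.}
Take independent errors, $x_k=(1,(-1)^k/2)^t$ and $\beta_0=(1,0)^t$. The estimation error in the model $\{1\}$ is $n^{-1}\sum_{k\le n}e_k$. Since $I_n=\mathrm{diag}(n,n/4)+O(1)$, the second coordinate of the error in the model $\{1,2\}$ is $2n^{-1}\sum_{k\le n}(-1)^ke_k+o(n^{-1})$ a.s. The sequences $(e_k)$ and $((-1)^ke_k)$ have the same law, so $d_{\{1,2\}}\ge2d_{\{1\}}>0$.

\medskip
\noindent\textbf{2. The constant can vanish under dependence.}
Take $p=1$, $x_k=1$ and $e_k=(\xi_k-\xi_{k-1})/\sqrt2$, with i.i.d.\ standard normal $\xi_k$. The responses are stationary and $1$-dependent, but $\hat\beta-\beta_0=(\xi_n-\xi_0)/(\sqrt2\,n)=o(r_n)$ a.s.

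\section{DISCUSSION}

The usual route to an LIL for an estimator, as in \cite{Kengne2020}, has three inputs: strong consistency, convergence of the Hessian at random points, and a sharp LIL for the score. YSZ replace the first two by convexity and their three-term analysis, and keep the third. Here Lemma \ref{tails} does the work of all three. The main saving is in the lower bound. A sharp LIL needs a lower tail estimate with the exact Gaussian exponent, whereas any exponent suffices for us, and Cauchy--Schwarz supplies one. Because the lemma is uniform in the coefficients, we also need no limiting variance and no stationarity, which the LILs quoted by YSZ require.

Like YSZ, we do not evaluate $d_\alpha$. We have not examined the stochastic complexity criterion that they also discuss.

\section*{APPENDIX}
\appendix

The letters $c,C$ denote positive non-random constants that may change from line to line. The responses are independent until Part D.

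\section{Lemmas}

\begin{lemma}\label{tails}
Fix $A>0$ and $\kappa\in(0,1]$. Let $T_m=\sum_{k\le m}a_ke_k$ with non-random $|a_k|\le A$. There are $c,C,n_0$, not depending on the $a_k$, such that for $n\ge n_0$ and $1\le z\le\log n$:
\begin{enumerate}
\item[(i)] $P(\max_{m\le n}|T_m|\ge z\sqrt n)\le Ce^{-cz^2}$;
\item[(ii)] $P(T_n\ge z\sqrt n)\ge e^{-Cz^2}$, provided $\Var T_n\ge\kappa n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{glm} and (H.3), for small $t$ and uniformly in $k$,
\[
\log Ee^{te_k}=b(\theta_k+t)-b(\theta_k)-t\dot b(\theta_k)=\tfrac12t^2\Var e_k+O(|t|^3).
\]
Put $X=T_n/\sqrt n$ and $v=\Var X$. Then $v\le\bar v$ for a constant $\bar v\ge1$. Taking $t=\lambda a_k/\sqrt n$ and summing over $k$ gives
\begin{equation}\label{mgf}
\log Ee^{\lambda X}=\tfrac12v\lambda^2+o(1),\qquad\text{uniformly for }|\lambda|\le\log^3n .
\end{equation}

(i) Apply Doob's inequality to the two submartingales $\exp(\pm\lambda T_m/\sqrt n)$ with $\lambda=z/\bar v$. The probability is at most
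\[
2\exp\{-\lambda z+\tfrac12\bar v\lambda^2+o(1)\}\le3e^{-z^2/(2\bar v)}.
\]

(ii) Take $\lambda=4z/\kappa$. Then $\frac12v\lambda^2\ge2\lambda z$ and $\lambda z\ge4$, so $Ee^{\lambda X}\ge e^{\lambda z}+1$. The event $\{X<z\}$ contributes at most $e^{\lambda z}$ to this mean. By Cauchy--Schwarz and \eqref{mgf},
\[
1\le\big(E[e^{\lambda X};X\ge z]\big)^2\le Ee^{2\lambda X}\,P(X\ge z)\le e^{3\bar v\lambda^2}P(X\ge z).\qedhere
\]
\end{proof}

\begin{lemma}\label{score}
Let $\Lambda=\limsup_n\|Z_n\|/\sqrt{n\log\log n}$. Then $\Lambda<\infty$ a.s. If $E\|Z_n\|^2\ge\gamma n$ for some $\gamma>0$ and all large $n$, then $\Lambda>0$ a.s.
\end{lemma}

\begin{proof}
Each coordinate of $Z_m$ is a sum $T_m$. With $n=2^j$ and $z^2=(2/c)\log j$, the bound in Lemma \ref{tails}(i) is $Cj^{-2}$. By Borel--Cantelli, $\max_{m\le2^j}\|Z_m\|=O(\sqrt{2^j\log j})$ a.s., so $\Lambda<\infty$.

Next let $n_j=D^j$ and $\Delta_j=Z_{n_j}-Z_{2n_{j-1}}$. (The factor $2$ leaves gaps for use in Part D.) Since $E\|Z_n\|^2\le Cn$, a large integer $D$ gives, for large $j$,
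\[
(E\|\Delta_j\|^2)^{1/2}\ge\sqrt{\gamma n_j}-\sqrt{2Cn_{j-1}}\ge\tfrac12\sqrt{\gamma n_j}.
\]
So some coordinate of $\Delta_j$ has variance at least $\gamma n_j/(4p)$. Apply Lemma \ref{tails}(ii) to it with $z^2=C^{-1}\log j$, where $C$ is now the constant of that lemma. For large $j$, the event
\[
A_j=\{\|\Delta_j\|^2\ge C^{-1}n_j\log j\}
\]
has probability at least $1/j$. The $A_j$ are independent, so almost surely infinitely many occur. As $\log j\sim\log\log n_j$, this excludes $\Lambda=0$.
\end{proof}

\begin{lemma}\label{linear}
There are constants $\delta,K>0$ such that almost surely, for all large $n$,
\[
\|S_n(\beta_0+h)-Z_n+I_nh\|\le K(n\|h\|^2+\log n)\qquad\text{for all }\|h\|\le\delta .
\]
\end{lemma}

\begin{proof}
Write $\eta_k=x_k^t\beta_0$ and $\mu=\dot b\circ u$. For small $\delta$ and $\|h\|\le\delta$, conditions (H.2) and (H.3) keep $u(\eta_k+x_k^th)$ in a compact subset of the interior of $\Theta$. Hence $\dot u,\ddot u,\dot\mu,\ddot\mu$ are uniformly bounded at the points $\eta_k+x_k^th$, and
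\[
\dot u(\eta_k+x_k^th)\{\mu(\eta_k+x_k^th)-\mu(\eta_k)\}=\dot u^2(\eta_k)\ddot b(\theta_k)x_k^th+O(\|h\|^2).
\]
Substituting $y_k=\mu(\eta_k)+e_k$ in the score gives
\[
S_n(\beta_0+h)=Z_n-I_nh+O(n\|h\|^2)+R_n(h),\qquad
R_n(h)=\sum_{k=1}^nw_kx_k\{\dot u(\eta_k+x_k^th)-\dot u(\eta_k)\}e_k,
\]
with a non-random $O$-term.

For fixed $h\neq0$, each coordinate of $R_n(h)/\|h\|$ is a sum $T_n$, with $A$ independent of $h$. Take an $n^{-2}$-net of the ball with $O(n^{2p})$ points, and apply Lemma \ref{tails}(i) at each point with $cz^2=(2p+2)\log n$. The total failure probability is $O(n^{-2})$. So almost surely, for large $n$, we have $\|R_n(h)\|\le C\|h\|\sqrt{n\log n}$ on the net.

By Chebyshev's inequality $\sum_kP(|e_k|>k)<\infty$. Thus almost surely, for large $n$, $\sum_{k\le n}|e_k|\le n^2$, and $R_n$ has Lipschitz constant at most $Cn^2$. On the whole ball, therefore,
\[
\|R_n(h)\|\le C\big(\|h\|\sqrt{n\log n}+1\big)\le C(n\|h\|^2+\log n).\qedhere
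\]
\end{proof}

\section{Proof of Theorem \ref{main}}

A correct sub-model is a GLM with the same $\theta_k$ and $e_k$. Its information is a principal submatrix of $I_n$, so it inherits (H.1)--(H.4). We may therefore drop $\alpha$ from the notation. We work on the almost sure events of Lemmas \ref{score} and \ref{linear}, with $n$ large.

\medskip
\noindent\textbf{Step 1: the representation.}
Decrease $\delta$ so that $K\delta\le c_l/2$, and put $M_n=\|Z_n\|+K\log n=O(nr_n)$. Lemma \ref{linear} and (H.4) give
\begin{equation}\label{radial}
h^tS_n(\beta_0+h)\le\|h\|\big(M_n-\tfrac12c_ln\|h\|\big),\qquad\|h\|\le\delta .
\end{equation}
This is negative when $\|h\|=\delta$, so the maximum of $l_n(\beta_0+h)$ over the ball is attained at an interior point $\hat h$. There the score vanishes, and hence $\hat h=\hat\beta-\beta_0$. Putting $h=\hat h$ in \eqref{radial} gives $\|\hat h\|\le2M_n/(c_ln)=O(r_n)$. Putting $h=\hat h$ in Lemma \ref{linear} then gives $I_n\hat h=Z_n+O(\log n)$, which is \eqref{bahadur}.

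\medskip
\noindent\textbf{Step 2: the constant.}
By \eqref{bahadur}, the upper limit in \eqref{lil} equals $\limsup_n\|I_n^{-1}Z_n\|/r_n$. It is unchanged if $Z_n$ is replaced by $Z_n-Z_m$ for any fixed $m$. By the zero--one law it is almost surely a constant $d$, and (H.4) gives
\[
\Lambda/c_u\le d\le\Lambda/c_l .
\]
It remains to check the variance condition of Lemma \ref{score}. For a unit vector $a$, the numbers $q_k=\dot u^2(x_k^t\beta_0)\ddot b(\theta_k)(a^tx_k)^2$ are bounded. By Cauchy--Schwarz,
\begin{equation}\label{variance}
(c_ln)^2\le(a^tI_na)^2=\Big(\sum_{k\le n}w_kq_k\Big)^2\le\sum_{k\le n}q_k\sum_{k\le n}w_k^2q_k\le Cn\Var(a^tZ_n).
\end{equation}
Thus $E\|Z_n\|^2\ge cn$, and Lemma \ref{score} gives $0<d<\infty$. \qed

\section{Proof of Theorem \ref{selection}}

Integrating \eqref{radial} along a ray gives
\begin{equation}\label{loglik}
l_n(\beta_0+h)-l_n(\beta_0)\le M_n\|h\|-\tfrac14c_ln\|h\|^2,\qquad\|h\|\le\delta .
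\end{equation}

(i) The lower bound holds because the model contains $\beta_0$. By Theorem \ref{main}, its MLE padded with zeros eventually lies within $\delta$ of $\beta_0$. The right side of \eqref{loglik} is at most $M_n^2/(c_ln)=O(\log\log n)$.

(ii) Decrease $\delta$ so that $\delta\le\min_{j\in\alpha_0}|\beta_{0j}|$. For $\|h\|=\delta$ and large $n$, the left side of \eqref{loglik} is at most $-c_l\delta^2n/8$. By concavity the same bound holds for $\|h\|\ge\delta$, which covers every parameter of a wrong model.

(iii) By (i), $\alpha_0$ eventually beats every other correct model. By (i) and (ii), it eventually beats every wrong model.

(iv) Since $p_{\alpha_0}<p$, there is a non-random unit vector $a_n$ with $a_n^tI_nh=0$ for all $h$ supported on $\alpha_0$. Start at $\hat\beta(\alpha_0)$, padded with zeros, and move by $a_n/\sqrt n$. Integrating Lemma \ref{linear} along this segment gives
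\[
L_n(\{1,\ldots,p\})-L_n(\alpha_0)\ge a_n^tZ_n/\sqrt n-c_u/2-o(1).
\]
By \eqref{variance} and Lemma \ref{tails}(ii), for each fixed $z\ge1$ we have $\limsup_na_n^tZ_n/\sqrt n\ge z$ with positive probability. By the zero--one law this upper limit is almost surely infinite. So AIC prefers the full model to $\alpha_0$ infinitely often. \qed

\section{Proof of Theorem \ref{dependent}}

We may assume (H.5). If each $\xi_k$ is a centered function of $y_k$, then $|E\xi_i\xi_k|\le\rho(|i-k|)(E\xi_i^2+E\xi_k^2)/2$ for $i\ne k$. Hence, for any finite set of indices,
\begin{equation}\label{varsum}
\Var\Big(\sum\xi_k\Big)\le C\sum E\xi_k^2 .
\end{equation}
This supplies the upper bounds on variances, and \eqref{nondeg} replaces \eqref{variance}. The other uses of independence in Parts A, B and C(i)--(iii) were the zero--one law, the second Borel--Cantelli lemma and Lemma \ref{tails}. We replace them in turn.

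\medskip
\noindent\textbf{Step 1: the zero--one law and Borel--Cantelli.}
If $G$ is a tail event and $H\in\sigma(y_1,\ldots,y_k)$, then $|P(G\cap H)-P(G)P(H)|\le\rho(n)$ for every $n$. So $G$ is independent of all the responses, and hence of itself. The events $A_j$ of Lemma \ref{score} are separated by gaps of length $n_j$. Once $P(A_j)\ge1/j$ is known for $j\ge J$, induction gives
\[
P\Big(\bigcap_{j\ge J}A_j^c\Big)\le\prod_{j\ge J}(1-1/j)+\sum_{j\ge J}\rho(n_j)=\sum_{j\ge J}\rho(n_j).
\]
The right side tends to $0$ as $J\to\infty$, so almost surely infinitely many $A_j$ occur.

\medskip
\noindent\textbf{Step 2: truncation.}
Put $f_k=e_k1\{|e_k|>k^{2/5}\}$ and $e_k'=e_k-f_k+Ef_k$. Then $Ee_k'=0$, $|e_k'|\le2k^{2/5}$ and $\sup_kE|e_k'|^3<\infty$. By \eqref{moments},
\[
P(f_k\ne0)\le Ck^{-6/5},\qquad E|f_k|\le Ck^{-4/5},\qquad Ef_k^2\le Ck^{-2/5}.
\]
Hence $\sum_{k\le n}|e_k-e_k'|=O(n^{1/5})$ a.s. Replacing $e_k$ by $e_k'$ changes $Z_n$ by $o(\sqrt n)$, both almost surely and, by \eqref{varsum}, in $L^2$. For large $n$ it changes $R_n(h)$ by at most $\sqrt n\|h\|\le n\|h\|^2+1$. To obtain Lemmas \ref{score} and \ref{linear}, it therefore suffices to prove Lemma \ref{tails} for $T_m=\sum_{k\le m}a_ke_k'$.

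\medskip
\noindent\textbf{Step 3: independent blocks.}
Let $g=\lceil\log^7n\rceil$ and $\epsilon_n=\exp(-\log^3n)$. Cut $\{1,\ldots,n\}$ into alternating long and short blocks, of lengths $g^2$ and $g$, the last block possibly incomplete. Fix either family. Let $B_1,\ldots,B_q$ be the sums of $a_ke_k'/\sqrt n$ over its blocks. Let $B_1^*,\ldots,B_q^*$ have the same marginal laws and be independent of each other and of the responses.

The sum over any part of a block is $O(g^2n^{-1/10})=o(\log^{-3}n)$, and $E|B_j|^3=O(g^6n^{-3/2})$. So for $|\lambda|\le\log^3n$, Taylor's formula gives
\[
\log Ee^{\lambda B_j}=\tfrac12\lambda^2EB_j^2+O(|\lambda|^3g^6n^{-3/2}).
\]
As $q\le n$, the sum $\sum_jB_j^*$ satisfies \eqref{mgf} with $v=\sum_jEB_j^2$, which is bounded by \eqref{varsum}. The deduction of Lemma \ref{tails}(i) and (ii) from \eqref{mgf} thus applies to the partial sums of the $B_j^*$. It works equally well for $1\le z\le6\log n$.

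To return to the $B_j$, round them to $Y_j=\lfloor nB_j\rfloor/n$, and define $Y_j^*$ likewise. Rounding moves each partial sum by at most $1$, and $Y_j$ takes at most $2n+1$ values. For any set $H$, splitting according to the last coordinate gives
\begin{align*}
&\big|P\{(Y_1,\ldots,Y_j)\in H\}-P\{(Y_1,\ldots,Y_{j-1},Y_j^*)\in H\}\big|\\
&\qquad\le\sum_s\big|\Cov\big(1\{(Y_1,\ldots,Y_{j-1},s)\in H\},1\{Y_j=s\}\big)\big|\le(2n+1)\rho(g).
\end{align*}
By induction, the laws of $(Y_j)$ and $(Y_j^*)$ differ on any set by at most $3n^2\rho(g)\le\epsilon_n$. If $F(B)$ denotes $\max_j|B_1+\cdots+B_j|$ or $\pm(B_1+\cdots+B_q)$, it follows that for all $s$,
\begin{equation}\label{transfer}
P\{F(B^*)\ge s+2\}-\epsilon_n\le P\{F(B)\ge s\}\le P\{F(B^*)\ge s-2\}+\epsilon_n .
\end{equation}

\medskip
\noindent\textbf{Step 4: the tail bounds.}
If $\max_{m\le n}|T_m|\ge z\sqrt n$, then one of the two families has $\max_j|B_1+\cdots+B_j|\ge(z-1)/2$. For $z\ge10$ we have $(z-1)/2-2\ge z/4$, so Step 3 bounds the probability by $Ce^{-cz^2}+2\epsilon_n$. Since $\epsilon_n\le e^{-z^2}$, this proves Lemma \ref{tails}(i). Smaller $z$ are covered by enlarging $C$.

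For (ii), write $T_n/\sqrt n=X_L+X_S$, the totals of the long and short blocks. The short blocks contain at most $n/g$ indices, so $\Var X_S$ and $\Var X_S^*$ are $O(1/g)$ by \eqref{varsum}. Markov's inequality and \eqref{mgf} with $\lambda=-\log^3n$ give $P(X_S^*\le-1)\le2\epsilon_n$. By \eqref{transfer}, $P(X_S\le-3)\le3\epsilon_n$. For the long blocks and large $n$,
\[
\Var X_L^*=\Var X_L+O(n^2\rho(g))\ge(\sqrt\kappa-o(1))^2-o(1)\ge\kappa/2 .
\]
Using \eqref{transfer} and the lower tail bound for $X_L^*$, we obtain
\[
P(T_n\ge z\sqrt n)\ge P(X_L\ge z+3)-3\epsilon_n\ge P(X_L^*\ge z+5)-4\epsilon_n\ge e^{-36Cz^2}-4\epsilon_n .
\]
For $1\le z\le\log n$ and large $n$, this is at least $e^{-(36C+1)z^2}$. This proves Lemma \ref{tails}(ii) and completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{Bahadur1966}
Bahadur, R. R. (1966). A note on quantiles in large samples. The Annals of Mathematical Statistics, 37, 577--580.

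\bibitem[Berkes and Philipp(1979)]{Berkes1979}
Berkes, I., \& Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. The Annals of Probability, 7, 29--54.

\bibitem[Bernstein(1927)]{Bernstein1927}
Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. Mathematische Annalen, 97, 1--59.

\bibitem[Bradley(1983)]{Bradley1983}
Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. Michigan Mathematical Journal, 30, 69--81.

\bibitem[Brunel et al.(2019)]{Brunel2019}
Brunel, V.-E., Dalalyan, A. S., \& Schreuder, N. (2019). A nonasymptotic law of iterated logarithm for general M-estimators. arXiv:1903.06576.

\bibitem[Fahrmeir and Kaufmann(1985)]{Fahrmeir85}
Fahrmeir, L., \& Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. The Annals of Statistics, 13, 342--368.

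\bibitem[Hannan and Quinn(1979)]{Hannan1979}
Hannan, E. J., \& Quinn, B. G. (1979). The determination of the order of an autoregression. Journal of the Royal Statistical Society, Series B, 41, 190--195.

\bibitem[He and Wang(1995)]{He1995}
He, X., \& Wang, G. (1995). Law of the iterated logarithm and invariance principle for M-estimators. Proceedings of the American Mathematical Society, 123, 563--573.

\bibitem[Kengne(2020)]{Kengne2020}
Kengne, W. (2020). Strong consistent model selection for general causal time series. arXiv:2008.08778.

\bibitem[Kolmogorov(1929)]{Kolmogorov1929}
Kolmogorov, A. (1929). \"Uber das Gesetz des iterierten Logarithmus. Mathematische Annalen, 101, 126--135.

\bibitem[Nelder and Wedderburn(1972)]{Nelder1972}
Nelder, J., \& Wedderburn, R. (1972). Generalized linear models. Journal of the Royal Statistical Society, Series A, 135, 370--384.

\bibitem[Nishii(1988)]{Nishii1988}
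Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. Journal of Multivariate Analysis, 27, 392--403.

\bibitem[Paley and Zygmund(1932)]{Paley1932}
Paley, R. E. A. C., \& Zygmund, A. (1932). A note on analytic functions in the unit circle. Proceedings of the Cambridge Philosophical Society, 28, 266--272.

\bibitem[Qian and Wu(2006)]{Qian2006}
Qian, G., \& Wu, Y. (2006). Strong limit theorems on model selection in generalized linear regression with binomial responses. Statistica Sinica, 16, 1335--1365.

\bibitem[Xiao and Liu(2008)]{Xiao2008}
Xiao, Z., \& Liu, L. (2008). Laws of iterated logarithm for quasi-maximum likelihood estimator in generalized linear model. Journal of Statistical Planning and Inference, 138, 611--617.

\bibitem[Yang, Song and Zhang(2019)]{Yang2019}
Yang, X., Song, S., \& Zhang, H. (2019). Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses. arXiv:1908.03676.

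\end{thebibliography}
\end{document}
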